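# Minimax Regret Exponents for Nonparametric Bandits with Blind Reward-Dependent Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether and when an outcome is reported often depends on the outcome itself. We study contextual bandits with i.i.d. covariates and *blind* delays, which may be infinite and may depend on all covariates and rewards so far, but not directly on the arms. Errors are additive, with an unknown conditional density that is common to the arms and bounded above and below on a fixed window. Rewards in the window arrive no later than independent deadlines, of which $q(n)$ are expected to pass by time $n$. For known function classes and horizon, we give a randomized strategy and bound its regret through metric entropy. If the mean rewards are $\kappa$-Hölder on $[0,1]^d$, and the error log-density is $s$-Hölder in the error and $t$-Hölder in the covariate ($s,t\le1$), the regret is $\tilde O(\sum_n(1+q(n))^{-\gamma})$, where

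$$\gamma=\min\Big\{\frac{\kappa}{2\kappa+d},\ \frac{1}{1/s+d/t},\ \frac{\kappa s}{d}\Big\}.$$

This exponent is optimal in the worst case over covariate laws, provided that $s<1$, the class constants are large enough, and each deadline is infinite with probability bounded away from zero.

## 1 Introduction

In a bandit problem with covariates, a learner sees each patient's characteristics, assigns a treatment, and uses the outcomes to improve later assignments (Woodroofe, 1979). The nonparametric theory began with randomized allocation (Yang & Zhu, 2002; Qian & Yang, 2016). With immediate feedback and $\kappa$-Hölder mean rewards in $d$ dimensions, the minimax regret over $N$ rounds has order $N^{1-\kappa/(2\kappa+d)}$, up to logarithms (Rigollet & Zeevi, 2010; Hu et al., 2022). Clinical outcomes, however, arrive late or never, and a patient who deteriorates may return sooner than one who recovers. The available rewards are then a biased sample.

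Without covariates, Joulani et al. (2013) showed that delays independent of the rewards have an additive cost. Lancewicki et al. (2021) allowed dependence on the rewards. They showed that resolving a gap $\Delta$ then requires, in general, waiting for roughly the $(1-\Delta)$-quantile of the delay. Han (2026) removed the optimal arm's quantile from their bound. These guarantees are generally vacuous when most rewards never arrive. Mahrooghi et al. (2024) handle nonignorable missingness with an auxiliary variable that satisfies a completeness condition.

With covariates, Dudik et al. (2011) treat constant delays, Levy et al. (2025) give bounds in terms of the total delay, and Zhang et al. (2025) treat linear models in which the delay is the payoff. Arya & Yang (2020) prove consistency for nonparametric bandits with possibly infinite delays. Our starting point is *Regret rates for $\epsilon$-greedy strategies for non-parametric bandits with delayed rewards*, cited below as [RR]. It gives finite-time bounds when only about $q(n)$ rewards arrive by time $n$, with delays independent of one another and of the data. It leaves dependent delays as an open direction.

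We keep an additive regression model and the measure $q(n)$ of feedback, and replace independence by the restriction suggested by a double-blind trial: reporting may react to covariates and outcomes, but cannot see the treatment. Such selection preserves likelihood ratios between arms, as is well known for case-control studies (Prentice & Pyke, 1979) and missing data (Tang et al., 2003). Identifiability under outcome-dependent selection is studied by Zhang et al. (2016) and Qiu et al. (2026). To our knowledge, the nonparametric regret rates have not been determined.

**Contribution:** Throughout, the errors have a common conditional density that is bounded above and below on a fixed window, and the delays are blind and subject to independent deadlines.

1. Theorem 1 bounds the regret for arbitrary known classes of mean functions and error densities, under any covariate law. The strategy needs no knowledge of the delays or of $q$.
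2. For Hölder classes, Corollary 1 gives the exponent $\gamma$ above. Theorem 2 shows that it is optimal in the worst case over covariate laws, if $s<1$, the class constants are large enough, and deadlines are infinite with probability bounded away from zero.

Under these conditions there is a phase transition in the smoothness of the noise density, which plays no role in the classical rate. For example, let $\kappa\le1$ and let the errors be independent of the covariates. The classical exponent survives if $s\ge d/(2\kappa+d)$, and otherwise it drops to $\kappa s/d$.

The sampling design adapts those of Dudik et al. (2011) and Agarwal et al. (2014). The estimator uses minimax linear weights (Donoho, 1994; Kallus, 2018). The lower bound uses mixtures with matching moments (Lepski et al., 1999; Robins et al., 2009).

**Organization:** Section 2 gives the model, Section 3 the strategy, and Section 4 the estimator and assumptions. Section 5 contains the general upper bound, which Section 6 specializes and discusses. Section 7 states the lower bound. Proofs are in the supplementary material.

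## 2 Problem setup

There are $\ell\ge2$ arms and $N\ge2$ rounds. In round $j$ the learner sees a covariate $X_j\in\mathcal X$ and pulls an arm $I_j$, whose reward is

$$Y_j=f_{I_j}(X_j)+\epsilon_j.$$

The pairs $(X_j,\epsilon_j)$ are i.i.d. The covariate law $P_X$ is unknown and arbitrary. Given $X_j=x$, the error has an unknown density $\phi(e|x)=\exp L(e|x)$. The $f_i$ are the mean rewards when the errors are centered. Our upper bound does not need centering, and our lower bound uses symmetric errors.

The pair $(j,Y_j)$ is revealed at the end of round $j+d_j$, where $d_j\in\{0,1,\dots,\infty\}$. With $f^*=\max_if_i$, the regret of a strategy $\eta$ is

$$R_N(\eta)=\sum_{j=1}^N\big(f^*(X_j)-f_{I_j}(X_j)\big).$$

The learner knows classes $\mathcal F\ni f=(f_1,\dots,f_\ell)$ and $\Phi\ni L$. For a constant $T$ fixed in Section 4, let $\mathcal R$ consist of all $r=(r_1,\dots,r_\ell)$ of the form

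$$r_i(x,y)=L(y-f_i(x)\,|\,x),\qquad x\in\mathcal X,\ |y|\le T,$$

as $(f,L)$ ranges over $\mathcal F\times\Phi$. Let $H_{\mathcal F}(u)$ and $H_{\mathcal R}(u)$ be the logarithms of the sizes of the smallest $u$-nets of these classes in the supremum norm.

## 3 The proposed strategy

Fix $\delta\in(0,1)$, and put $\lambda=\log(eN/\delta)$, $M=\lceil\log_2N\rceil$ and $\sigma(b)=1/(1+e^{-b})$. Let $\mathcal F_m$ be a smallest $2^{-m}$-net of $\mathcal F$, and set

$$\beta_m=2\log|\mathcal F_m|+4\lambda,\qquad n_m=\lceil4^m\beta_m\rceil.$$

Each $g\in\mathcal F_m$ recommends the set of arms

$$\mathcal I_{m,g}(x)=\{i:g_i(x)\ge\max_kg_k(x)-8\cdot2^{-m}\}.$$

For $g,g'\in\mathcal F_m$, let $P_{g,g'}(\cdot|x)$ be the uniform law on $\mathcal I_{m,g}(x)\times\mathcal I_{m,g'}(x)$.

**Algorithm 1 (strategy $\eta^\star$).** Start in stage $m=1$. All members of $\mathcal F_1$ are candidates, and $\pi_0(\cdot|x)$ is uniform on the $\ell^2$ ordered pairs of arms. In round $n$:

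1. *Randomize.* Given $X_n$, independently draw a pair $(A_n,A_n')\sim\pi_{m-1}(\cdot|X_n)$, a number $b_n$ uniform on $[-\lambda,\lambda]$, and a fold $K_n$ uniform on $\{1,\dots,M\}$.
2. *Pull.* Toss a coin $S_n\sim\mathrm{Bernoulli}(\sigma(b_n))$. Pull $A_n$ if $S_n=1$, and $A_n'$ otherwise. Collect the rewards that arrive.
3. *Close stages.* Repeat the following as long as $n\ge n_m$ and every ordered pair of candidates has weights satisfying (2) below.
   - (a) Read the coins of fold $m$ and compute the estimates (3).
   - (b) Let $\mathcal V_m$ be the set of candidates $g$ with $\hat\Theta^{g',g}\le(20B_2+1)2^{-m}$ for all candidates $g'$. Here $B_2$ is the constant of Assumption 2.
   - (c) Choose $Q$ in the convex hull of $\{P_{g,g'}:g,g'\in\mathcal V_m\}$ to maximize $\sum_{j\le n_m}\sum_{i,k}\log(Q(i,k|X_j)+2^{-m})$. Put $\pi_m=(Q+2^{-m})/(1+\ell^22^{-m})$.
   - (d) Enter stage $m+1$. Its candidates are those $g\in\mathcal F_{m+1}$ for which some $g'\in\mathcal V_m$ satisfies $\mathcal I_{m+1,g}(x)\subseteq\mathcal I_{m,g'}(x)$ for all $x$.

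If $\mathcal V_m$ or the candidate set is ever empty, the strategy aborts and pulls arm 1 thereafter. Since $n_M>N$, it never runs out of folds.

## 4 The estimator

Write $Z_j=(X_j,A_j,A_j',b_j,Y_j)$, and define

$$D_r(Z_j)=\sigma\big(b_j+r_{A_j}(X_j,Y_j)-r_{A_j'}(X_j,Y_j)\big)-\sigma(b_j).$$

For the true $r$, Bayes' rule gives $E(S_j\mid Z_j)-\sigma(b_j)=D_r(Z_j)$. Blind delays do not disturb this regression of the coin on the reward.

To compare arms, let $T=e^{B_1+1}/2$, with $B_1$ from Assumption 2, and set

$$w(y)=\Big(\tfrac12\max\{-1,\min\{y,1\}\}-\frac y{2T}\Big)\mathbf 1\{|y|\le T\},\qquad\Psi_x(\theta)=\int w(y)L(y-\theta|x)\,dy.$$

Lemma 1 shows that $\Psi_x$ is increasing, whatever the shape of the error density. The contrast between candidates $g$ and $g'$ is therefore measured by

$$\Theta_n^{g,g'}(r)=\frac1n\sum_{j\le n}\sum_{i,k}P_{g,g'}(i,k|X_j)\int w(y)(r_i-r_k)(X_j,y)\,dy.\tag{1}$$

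Because $\int_{\mathbb R}(\sigma(b+v)-\sigma(b))\,db=v$, this contrast is a *linear* functional of $D_r$. That is why the coin has a random bias.

At the end of round $n$, in stage $m$, we seek rational weights $\alpha_j$ on the reported rounds of fold $m$ such that

$$\sup_{r\in\mathcal R}\Big|\sum_j\alpha_jD_r(Z_j)-\Theta_n^{g,g'}(r)\Big|+\sqrt{\beta_m}\,\|\alpha\|_2<2^{-m}.\tag{2}$$

We take the first solution in a fixed enumeration. This step reads no coin of fold $m$. The estimate is

$$\hat\Theta^{g,g'}=\sum_j\alpha_j\big(S_j-\sigma(b_j)\big).\tag{3}$$

### 4.1 Assumptions

**Assumption 1.** *Members of $\mathcal F$ take values in $[-1,1]^\ell$, and $H_{\mathcal F}(u)$ and $H_{\mathcal R}(u)$ are finite for all $u>0$.*

**Assumption 2.** *There are $B_1,B_2>0$ such that, for all $L\in\Phi$ and all $x$, we have $L(e|x)\ge-B_1$ when $|e|\le2$, and $|L(e|x)|\le B_2$ when $|e|\le T+1$.*

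The errors may thus be skewed, multimodal or heavy-tailed.

**Assumption 3 (blind delays).** *The environment has a random seed, independent of the $(X_j,\epsilon_j)$ and of the learner's randomization. The set of rewards released at the end of round $n$ is a function of the seed and $(X_j,Y_j)_{j\le n}$.*

This function is unknown and may depend on $f$ and $L$. It may describe an adaptive adversary, or a laboratory that processes severe cases first.

**Assumption 4 (deadlines).** *The seed determines independent variables $\bar d_j\in\{0,1,\dots,\infty\}$ such that $d_j\le\bar d_j$ whenever $|Y_j|\le T$.*

Write $G_j(k)=P(\bar d_j\le k)$ and $q(n)=\sum_{j\le n}G_j(n-j)$. The independent delays of [RR] correspond to $d_j=\bar d_j$. By quantile coupling, Assumptions 3 and 4 also cover delays drawn from any kernels with $P(d_j\le k\mid X_j,Y_j)\ge G_j(k)$. The deadlines are not observed, and selectively released rewards may far outnumber the guaranteed ones.

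## 5 Finite-time results

In this section and in Sections S1 and S2, the constants $C,C_0,C_1$ depend only on $\ell,B_1,B_2$. Put $\mathcal E(0)=1$ and, for $q>0$,

$$\mathcal E(q)=1\wedge\inf_{0<u_0\le1/4}\Big\{u_0+\sqrt{\frac{1+H_{\mathcal F}(u_0)}q}+\int_{u_0}^1\sqrt{\frac{H_{\mathcal R}(u)}q}\,du\Big\}.\tag{4}$$

**Lemma 1.** *Under Assumption 2, for all $x$ and $-1\le\theta'\le\theta\le1$,*

$$\theta-\theta'\le\Psi_x(\theta)-\Psi_x(\theta')\le2B_2(\theta-\theta').$$

**Lemma 2.** *Under Assumptions 1–3, the following holds with probability at least $1-\delta/3$. The strategy never aborts. For every closed stage $m$ and every $g\in\mathcal V_m$, pulling a uniform arm from $\mathcal I_{m,g}(X)$, with $X\sim P_X$, has expected regret at most $C2^{-m}$.*

**Lemma 3.** *Under Assumptions 1–4, the following holds with probability at least $1-\delta/2$. Unless the strategy aborts, for every $n\le N$, each stage $m$ with $2^{-m}\ge C_1\lambda^2\mathcal E(q(n))$ has closed by the end of round $n$.*

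**Theorem 1.** *Under Assumptions 1–4, for every covariate law, with probability at least $1-\delta$,*

$$R_N(\eta^\star)\le C\log^2(eN/\delta)\sum_{n=0}^{N-1}\mathcal E(q(n)).$$

The first two terms in (4) are the usual approximation and estimation errors for $\mathcal F$. The third is the price of removing selection bias. If $H_{\mathcal R}(u)\asymp u^{-p}$ with $p>2$, it permits accuracy $u$ once $q\gtrsim u^{-p}$. Estimating $r$ itself to that accuracy would ordinarily take $u^{-p-2}$ observations.

## 6 Comparison and discussion

**Assumption 5.** *Let $\mathcal X=[0,1]^d$ with $d\ge1$, and let $\kappa>0$, $s\in(0,1]$ and $t\in(0,1]\cup\{\infty\}$. The class $\mathcal F$ consists of all $f$ whose components lie in the unit ball of the Hölder space $C^\kappa$. The class $\Phi$ consists of all conditional log-densities that obey Assumption 2 and*

$$|L(e|x)-L(e'|x')|\le B_3\big(|e-e'|^s+\|x-x'\|_\infty^t\big)$$

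*for $|e|,|e'|\le T+1$ and $|e-e'|\le1$. The value $t=\infty$ means that $L$ does not depend on $x$. In that case the last term is omitted and $d/t=0$.*

Define $\gamma$ by

$$\frac1\gamma=\max\Big\{2+\frac d\kappa,\ \ \frac1s+\frac dt,\ \ \frac d{\kappa s}\Big\}.\tag{5}$$

**Corollary 1.** *Under Assumptions 1–5, with $\delta=1/N$,*

$$E\,R_N(\eta^\star)\le C\log^2(eN)\sum_{n=0}^{N-1}(1+q(n))^{-\gamma},$$

*where $C$ depends only on $\ell$ and the class parameters.*

*Proof.* The entropies of $\mathcal F$, and of $\Phi$ on the window, are $O(u^{-d/\kappa})$ and $O(u^{-1/s-d/t})$ (Kolmogorov & Tikhomirov, 1959). Changing $f$ by $u^{1/s}$ changes $r$ by $O(u)$. Hence

$$H_{\mathcal R}(u)\lesssim u^{-1/s-d/t}+u^{-d/(\kappa s)}\lesssim u^{-1/\gamma}.$$

Since $1/\gamma>2$, the choice $u_0\asymp q^{-\gamma}$ gives $\mathcal E(q)\lesssim(1+q)^{-\gamma}$. Now apply Theorem 1 and $R_N\le2N$. ∎

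*Remark 1.* Take the example of [RR], with $d=\kappa=1$ and $q(n)\asymp\sqrt n$, and let the errors be independent of the covariates. Corollary 1 gives $\tilde O(N^{5/6})$ for $s\ge1/3$ and $\tilde O(N^{1-s/2})$ for $s<1/3$. The better of the two bounds in [RR] is $\tilde O(N^{7/8})$, under independent delays. That paper needs no error density, so neither set of assumptions contains the other.

*Remark 2.* Blindness cannot be dropped. Take standard Laplace errors and $f=\pm(1/2,-1/2)$. Report a reward $y$ from arm $i$ at once with probability

$$\min\{\phi(y-\tfrac12),\phi(y+\tfrac12)\}/\phi(y-f_i)\ge1/e,$$

and otherwise never. Both signs yield the same data, so one of them forces expected regret at least $N/2$.

*Remark 3.* Neither can the common error law be dropped. Let $\phi$ be standard normal. Choose a nonzero, odd, smooth, compactly supported $v$ with $\int yv(y)\phi(y)dy=0$ and $|v(y)|,|yv(y)|\le1/2$. Give arm $i\in\{1,2\}$ the reward density

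$$\phi(y)(1\pm yv(y))(1+(-1)^iv(y)),$$

whose mean is $\pm(-1)^i\int y^2v^2\phi$. Report $y$ at once with probability $1/(2\pm2yv(y))\ge1/3$, and otherwise never. This mechanism is blind, but the two signs give the same data and opposite best arms.

## 7 Lower bound

Fix the deadline laws $(G_j)$. Let $\mathfrak R_N=\inf_\eta\sup E\,R_N(\eta)$, where the supremum is over all covariate laws and all instances satisfying Assumptions 1–5 with these deadline laws.

**Theorem 2.** *Suppose $B_1\ge3$, $B_2\ge T+2$ and $B_3\ge2$. The bound*

$$\mathfrak R_N\ge c\max_{1\le n\le N}n\,(1+q(n))^{-\gamma'}$$

*holds in each of the following cases:*

1. *$\gamma'=\kappa/(2\kappa+d)$, for any deadline laws;*
2. *any $\gamma'>\gamma$, if $s<1$ and $P(\bar d_j<\infty)\le\rho$ for all $j$, for some $\rho\in(0,1)$.*

*The constant $c>0$ depends only on $\ell$, $\gamma'$, the class parameters and, in the second case, $\rho$.*

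For nonnegative $a_n$ we have $\sum_{n=1}^Na_n\le(1+\log N)\max_nna_n$. Since also $q(n)\le N$, the two bounds combine as follows.

**Corollary 2.** *Under the conditions of Theorem 2, case 2,*

$$\mathfrak R_N=N^{o(1)}\sum_{n=1}^N(1+q(n))^{-\gamma}.$$

*In particular, if $q(n)\asymp n^\vartheta$ with $0<\vartheta\le1$, then $\mathfrak R_N=N^{1-\vartheta\gamma+o(1)}$.*

The hard instances have fine ripples in the error density, and selection correlated with the ripples masks the treatment effect. For the second term of (5), the ripples are unknown. For the third, their shape is known, but small unknown variations of $f$ hide their position.

## 8 Conclusion

For additive errors with a common density and blind delays with deadlines, we have bounded the regret over general classes. Under the conditions of Theorem 2, case 2, we have also found the minimax exponent for Hölder classes.

The strategy is not computationally efficient, and its constants can be large. The lower bound uses a covariate density that vanishes between small cubes, and we make no claim that (5) is optimal when the density must be bounded below on $[0,1]^d$. The endpoint $s=1$ of case 2, and the exact rates for deadlines that are almost surely finite, remain open.

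# Supplementary material

The concentration inequalities (A1) and (A2) are stated in Section S4. We write $E_{j-1}$ for expectation given the seed and everything before round $j$.

## S1 Proofs of the lemmas

*Proof of Lemma 1.* The function $w$ is Lipschitz, with $w'=\frac12\mathbf 1_{[-1,1]}-\frac1{2T}\mathbf 1_{[-T,T]}$. Writing $\Psi_x(\theta)=\int w(e+\theta)L(e|x)\,de$ gives, for $|\theta|\le1$,

$$\Psi_x'(\theta)=\frac12\int_{-1}^1L(y-\theta|x)\,dy-\frac1{2T}\int_{-T}^TL(y-\theta|x)\,dy.$$

The first average is at least $-B_1$. By Jensen's inequality and $\int\phi=1$, the second is at most $-\log(2T)=-B_1-1$. Both have absolute value at most $B_2$. Hence $1\le\Psi_x'\le2B_2$. ∎

*Proof of Lemma 2.* Let $r$ be the true member of $\mathcal R$. Given the past and $(X_j,A_j,A_j',b_j,K_j)$, the reward has density

$$\bar\phi_j(y)=\sigma(b_j)\phi(y-f_{A_j}(X_j)|X_j)+\sigma(-b_j)\phi(y-f_{A_j'}(X_j)|X_j).$$

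We may therefore generate the run by drawing $Y_j$ from $\bar\phi_j$, and then drawing $S_j$ from its conditional law using the entry $U_{j,K_j}$ of an independent array of uniform variables. For $|Y_j|\le T$, that law has mean $\sigma(b_j)+D_r(Z_j)$. Only such rounds carry weights, since $D_r$ is defined only for them.

By Assumption 3 the delays read no coins. Before closing stage $m$, the strategy reads only folds below $m$. So the closing time, the records $Z_j$ up to that time, the candidates and the weights are independent of $(U_{j,m})_j$. Conditionally on them, Hoeffding's inequality and (2) give

$$|\hat\Theta^{g,g'}-\Theta_n^{g,g'}(r)|\le2^{-m}\tag{S1}$$

except with probability $2e^{-2\beta_m}$ for each pair.

Hoeffding's inequality also applies to each $g\in\mathcal F_m$ and each $n\ge n_m$. Except with probability $e^{-2\beta_m}$, the expected regret of a uniform arm from $\mathcal I_{m,g}$ exceeds its average over $X_1,\dots,X_n$ by at most $2\cdot2^{-m}$. All these failure probabilities sum to at most $3N^2e^{-8\lambda}\le\delta/3$. Assume that none of the failures occurs.

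Let $\Lambda_n(g)$ be the average of $\Psi_{X_j}(f^*(X_j))-\Psi_{X_j}(f_i(X_j))$ over $j\le n$ and uniform $i\in\mathcal I_{m,g}(X_j)$. By Lemma 1, it is at least the average regret just mentioned, and in particular it is nonnegative. Moreover,

$$\Theta_n^{g',g}(r)=\Lambda_n(g)-\Lambda_n(g').$$

Choose $g^m\in\mathcal F_m$ within $2^{-m}$ of $f$. Its recommended arms have true gaps at most $10\cdot2^{-m}$, so $\Lambda_n(g^m)\le20B_22^{-m}$. By (S1), if $g^m$ is a candidate then $g^m\in\mathcal V_m$.

Next, $\|g^{m+1}-g^m\|_\infty\le1.5\cdot2^{-m}$. An arm recommended by $g^{m+1}$ therefore has gap at most $(4+3)2^{-m}$ under $g^m$, so $g^{m+1}$ is a candidate in the next stage. By induction, the strategy never aborts.

Finally, comparing any $g\in\mathcal V_m$ with $g^m$ gives $\Lambda_n(g)\le(40B_2+2)2^{-m}$, which yields the regret bound. ∎

Lemma 3 needs two auxiliary results.

**Lemma S1.** *With probability at least $1-Me^{-4\lambda}$, all candidates $g,g'$ of every stage $m$ satisfy, for every $m'<m$,*

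$$\int\sum_{i,k}\frac{P_{g,g'}(i,k|x)}{\pi_{m'}(i,k|x)}\,dP_X(x)\le C_0,\qquad\pi_{m'}\ge\frac{2^{-m}}{1+\ell^2}.\tag{S2}$$

*Proof.* The second inequality and the case $m'=0$ are immediate. Fix $m'\ge1$ and put $\mu=2^{-m'}$. Let $\mathcal P$ be the set of pair laws at level $m'$. For $P\in\mathcal P$ and a mixture $Q$ over $\mathcal P$, let $V(P,Q)$ be the $P_X$-mean of $\sum_{i,k}P/(Q+\mu)$, a function with values in $[0,1/\mu]$. Let $\hat V(P,Q)$ be its mean over the first $n_{m'}$ covariates.

There are at most $|\mathcal F_{m'}|^{2(1+1/\mu)}$ pairs $(P,\tilde Q)$ in which $\tilde Q$ is an average of $1/\mu$ members of $\mathcal P$. Apply (A1) with $\beta=(1+1/\mu)\beta_{m'}$. Except with probability $e^{-4\lambda}$, all these pairs satisfy $V\le2\hat V+3$.

Given any $Q$, form $\tilde Q$ from $1/\mu$ independent draws from its mixing law. Pointwise,

$$\frac1{Q+\mu}\le E\frac1{\tilde Q+\mu}\le\min\Big\{\frac1\mu,\frac1Q\Big\}\le\frac2{Q+\mu}.$$

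The first inequality is Jensen's. For the second, convexity reduces the claim to Bernoulli summands, where $E(1+\mathrm{Bin}(k,z))^{-1}\le1/((k+1)z)$ applies. Thus $V\le4\hat V+3$ for every $Q$.

For the maximizer in step 3(c) and any surviving pair law $P$, the derivative in the direction $P-Q$ is nonpositive. This gives $\hat V(P,Q)\le\ell^2$, and hence $V(P,Q)\le4\ell^2+3$. By the nesting in step 3(d), each later candidate pair law is at most $\ell^2P$ for some such $P$. Since $\pi_{m'}\ge(Q+\mu)/(1+\ell^2)$, (S2) follows. ∎

**Lemma S2.** *Let $J$ be a fixed set of $\tau\ge1$ rounds, and let $(W_j)$ be bounded and adapted. Let $h_r$, $r\in\mathcal R$, be fixed functions with $|h_r|\le1$ and $|h_r-h_{r'}|\le\|r-r'\|_\infty$. Fix $v>0$, $\beta\ge1$ and $u_0\in(0,1/4]$. Outside an event of probability $e^{-\beta}$, the inequality $\sum_J(W_j^2+E_{j-1}W_j^2)\le v\tau$ implies*

$$\sup_r\frac1\tau\Big|\sum_J\big(W_jh_r(Z_j)-E_{j-1}W_jh_r(Z_j)\big)\Big|\le C\sqrt v\Big(u_0+\sqrt{\frac\beta\tau}+\int_{u_0}^1\sqrt{\frac{H_{\mathcal R}(u)}\tau}\,du\Big).$$

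*Proof.* Choose $I$ with $2u_0\le2^{-I}<4u_0$. Telescope $h_r$ along nearest points in the $2^{-i}$-nets, $0\le i\le I$, starting from the zero function. At level $i$ there are at most $e^{2H_{\mathcal R}(2^{-i})}$ increments, each bounded by $3\cdot2^{-i}$.

For the martingale attached to one increment, the two quadratic variations sum to at most $27\cdot4^{-i}v\tau$. By (A2) and a union bound, all level-$i$ martingales are bounded by

$$C2^{-i}\sqrt{v\tau\,(H_{\mathcal R}(2^{-i})+\beta+i)}.$$

By Cauchy–Schwarz, the remainder after level $I$ contributes at most $Cu_0\tau\sqrt v$. Summing over $i$ proves the claim. ∎

*Proof of Lemma 3.* Fix $n$ and $m$ with $2^{-m}\ge C_1\lambda^2\mathcal E(q)$, where $q=q(n)$. Choose $u_0$ at which the expression in (4) is at most $2\mathcal E(q)$. For large $C_1$ we have $u_0\le2^{-m}$, and so

$$\beta_m\le4\lambda(1+H_{\mathcal F}(u_0)),\qquad n\ge q\ge C_1^2\lambda^34^m\beta_m/16\ge n_m.\tag{S3}$$

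Let $J=\{j:j+\bar d_j\le n\}$ and $\tau=|J|$. By (A1), $\tau\ge q/4$ except with probability $e^{-4\lambda}$. Condition on a seed for which this holds.

We exhibit weights satisfying (2). They use the true model and the deadlines, which is allowed because only their existence matters. Fix $g,g'\in\mathcal F_m$, and let $\pi^{(j)}$ be the design used in round $j$. If (S2) holds with $\pi^{(j)}$ in place of $\pi_{m'}$, put

$$W_j=2\lambda M\,\mathbf 1\{K_j=m\}\,\frac{P_{g,g'}(A_j,A_j'|X_j)}{\pi^{(j)}(A_j,A_j'|X_j)}\,\frac{w(Y_j)}{\bar\phi_j(Y_j)}.$$

Otherwise put $W_j=0$. This distinction is determined before round $j$. Set $\alpha_j=W_j/\tau$ for $j\in J$, and $\alpha_j=0$ elsewhere. A nonzero weight requires $|Y_j|\le T$, so by Assumption 4 it sits on a reported round of fold $m$.

Since $\bar\phi_j\ge e^{-B_2}$ on $[-T,T]$ and $M\le2\lambda$, we have $E_{j-1}W_j^2\le C\lambda^3$ and $W_j^2\le C\lambda^44^m$. By (A1) and (S3), except with probability $e^{-\beta_m}$,

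$$\sum_J(W_j^2+E_{j-1}W_j^2)\le C\lambda^3\tau,\qquad\text{so}\qquad\sqrt{\beta_m}\,\|\alpha\|_2\le C\lambda^2\mathcal E(q).$$

Let $\Theta(r)$ denote (1) with the empirical covariate law replaced by $P_X$. Direct integration gives

$$\Big|\int_{-\lambda}^\lambda(\sigma(b+v)-\sigma(b))\,db-v\Big|\le e^{|v|-\lambda}.$$

Hence, whenever (S2) holds in round $j$,

$$\sup_r|E_{j-1}W_jD_r(Z_j)-\Theta(r)|\le C/N.$$

Apply Lemma S2 twice, with $\beta=\beta_m$. First take the multipliers $W_j$ and $h_r=D_r$. Then take unit multipliers on all $n$ rounds, with $h_r$ a constant multiple of the summand in (1). Outside two further events of probability $e^{-\beta_m}$, if (S2) holds in every round up to $n$, the left side of (2) is at most $C\lambda^2\mathcal E(q)$. For large $C_1$ this is below $2^{-m}$, and the strict inequality survives rational approximation of the weights.

Take a union bound over $n,m,g,g'$, and include the event of Lemma S1. The total failure probability is at most $5N^2e^{-4\lambda}\le\delta/2$. On the complement, suppose the strategy is in stage $m$ during step 3 of round $n$. Every design used so far has index below $m$, so (S2) holds for all candidate pairs in all rounds, and the stage closes. The same applies to each earlier stage, which proves the lemma. ∎

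## S2 Proof of Theorem 1

Work on the events of Lemmas 2 and 3. Suppose exactly $m$ stages have closed by the end of round $n$. Then $2^{-m-1}<C_1\lambda^2\mathcal E(q(n))$.

The regret of round $n+1$ is at most the sum of the gaps of its two drawn arms. For $m\ge1$, the design mixes surviving pair laws with a uniform component of weight at most $\ell^22^{-m}$. By Lemma 2, the conditional expected regret is at most $C2^{-m}$. This is trivially true for $m=0$ as well.

Sum over rounds. By the Azuma–Hoeffding inequality, the regret exceeds the sum of its conditional expectations by at most $C\sqrt{N\lambda}$, except with probability $\delta/6$. This term is absorbed because $\mathcal E(q(n))\ge N^{-1/2}$. ∎

## S3 Proof of Theorem 2

### S3.1 A moment matching lemma

The following lemma shows that selection can hide any small perturbation of an almost $k$-wise independent pattern. Let $\nu$ be the law of the difference of two independent uniform variables on $\{0,1/k,\dots,1\}$, and let $\mathcal D\subset[-1,1]$ be its support.

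**Lemma S3.** *For every $k\ge1$ and $\bar p>1$ there is $c_*\in(0,1]$, depending only on $k$ and $\bar p$, with the following property. Let $V$ be finite, let $u$ be a random variable with finitely many values, and let $v^u\in\mathcal D^V$. Suppose that, for some $\zeta\le1$,*

$$\Big|\frac{P(v^u_J=v)}{\nu^{\otimes J}(v)}-1\Big|\le\zeta\qquad\text{for all }J\subseteq V,\ |J|\le k,\ v\in\mathcal D^J.\tag{S4}$$

*Let $z^{u,\pm}\in\mathbb R^V$ satisfy $\|z^{u,\pm}-v^u\|_\infty\le c_*$. Then there are two laws $P_\pm$ for $(u,p)$, with $p\in[1,\bar p]^V$, such that*

$$\Big|E_+\prod_{j\in J}p_j^{\alpha_j}(z_j^{u,+})^{\beta_j}-E_-\prod_{j\in J}p_j^{\alpha_j}(z_j^{u,-})^{\beta_j}\Big|\le\bar p^{\,k^2}\zeta^k$$

*for all $|J|\le k$ and all integers $1\le\alpha_j\le k$ and $0\le\beta_j\le k$.*

*Proof.* Constants here depend only on $k$ and $\bar p$.

For $p$ uniform on $[1,\bar p]$, choose a polynomial $F$ with $EF(p)=0$ and $Ep^\alpha F(p)=Ep^\alpha$ for $1\le\alpha\le k$. Put $c_0=\min\{1,1/\|F\|_\infty\}$, the norm being taken on $[1,\bar p]$, and $\mathcal W=[1-c_0,1+c_0]^V$. Given $W\in\mathcal W$, draw the $p_j$ independently, with densities $1+(W_j-1)F$ relative to the uniform law. This multiplies the moments of $p_j$ of orders $1,\dots,k$ by $W_j$.

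Let $\mathbf m(W,z)$ be the vector of all monomials $\prod_{j\in J}W_jz_j^{\beta_j}$ in the stated range. It now suffices to show that the convex hulls of the two sets $\{\mathbf m(W,z^{u,\pm}):W\in\mathcal W,\ u\}$ are within $\zeta^k$ in the supremum norm. By separation, we must show that

$$\min_{W,u}\Pi(W,z^{u,+})-\max_{W,u}\Pi(W,z^{u,-})\le\zeta^k\tag{S5}$$

for every linear combination $\Pi$ of these monomials whose coefficients have $\ell_1$-norm at most one. Add a constant to $\Pi$ so that $\min_{W,u}\Pi(W,v^u)=0$, and put $O=\max_{W,u}\Pi(W,v^u)$.

We extend this bound in four steps. We repeatedly use the fact that a univariate polynomial of bounded degree is controlled, together with its derivative, on any bounded interval by its supremum on a fixed subinterval.

(i) For $\|W\|_\infty\le R$, consider $\theta\mapsto\Pi(1+\theta(W-1),v^u)$. It has degree at most $k$ and is bounded by $O$ for $|\theta|\le c_0/(R+1)$. Hence $|\Pi(W,v^u)|\le C_RO$.

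(ii) Fix $W\in\mathcal W$ and $v\in\mathcal D^V$. Put $\chi_j^u=\mathbf 1\{v_j^u=v_j\}/\nu(v_j)$, and let $\varrho_J$ be the ratio in (S4) at $v_J$. For independent copies $u_1,\dots,u_i$ of $u$, with coordinatewise products,

$$E\,\mathbf m_{J,\beta}(W\chi^{u_1}\cdots\chi^{u_i},v^{u_1})=\varrho_J^i\,\mathbf m_{J,\beta}(W,v).$$

Combine these identities using $\sum_{i=1}^k(-1)^{i+1}\binom ki\varrho^i=1-(1-\varrho)^k$. The constant term of $\Pi$ is reproduced exactly, and every other monomial is reproduced within $2^k\zeta^k$. By (i), $|\Pi(W,v)|\le C(O+\zeta^k)$.

(iii) Let $z\in[-2,2]^V$. Lagrange interpolation gives signed measures $\nu_j$ on $\mathcal D$, of bounded total variation, whose moments of orders $0,\dots,k$ equal those of the point $z_j$. The integral of $\Pi(W,\cdot)$ against $\bigotimes_j((1-\theta)\nu+\theta\nu_j)$ is a polynomial in $\theta$ of degree at most $k$. For $\theta$ in a fixed neighborhood of zero the factors are probability measures, so (ii) bounds the integral there. Its value at $\theta=1$ is $\Pi(W,z)$. Hence $|\Pi(W,z)|\le C(O+\zeta^k)$.

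(iv) The polynomial $\theta\mapsto\Pi(W,v^u+\theta(z^{u,\pm}-v^u)/c_*)$ has degree at most $k^2$, and (iii) bounds it on $[-1,1]$. For small $c_*$, therefore,

$$|\Pi(W,z^{u,\pm})-\Pi(W,v^u)|\le Cc_*(O+\zeta^k)\le\tfrac12(O+\zeta^k).$$

So the minimum in (S5) is at most $(O+\zeta^k)/2$, and the maximum is at least $(O-\zeta^k)/2$. This proves (S5). ∎

### S3.2 The classical term

Fix $n\le N$. Since $R_N\ge R_n$, it suffices to consider $n$ rounds.

For an integer $1/h$, divide $[0,1]^d$ into cubes $Q$ of side $h$. The *core* of $Q$ is the concentric cube of side $h/2$. Let $\psi_Q$ be a rescaled copy of a fixed smooth bump, with values in $[0,1]$, supported inside $Q$ and equal to one on the core. In all constructions, $P_X$ is uniform on the union of the cores, and arms $3,\dots,\ell$ are copies of arm 2. The Laplace density $\phi_0(e)=e^{-|e|}/2$ satisfies the constraints defining $\Phi$ with slack.

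For case 1, take errors with density $\phi_0$, delays $d_j=\bar d_j$, and $1/h=\lceil(1+q(n))^{1/(2\kappa+d)}\rceil$. Put $f_2=0$ and $f_1=c'h^\kappa\sum_Q\varsigma_Q\psi_Q$, with independent uniform signs $\varsigma_Q$ and a small constant $c'$.

A shift of $\phi_0$ by $\theta$ has Kullback–Leibler divergence at most $\theta^2/2$. Flipping one sign thus changes the law of the history by a divergence of at most $2c'^2q(n)h^{2\kappa+d}\le1/2$. By Pinsker's inequality, each round pulls a suboptimal arm with probability at least $1/4$. The average regret is at least $c'nh^\kappa/4$. This proves case 1, and also case 2 when the first term of (5) is the largest.

### S3.3 Instances with rough errors

It remains to treat $\gamma'>1/p_0$, where $p_0=1/s+d/t$ (construction A) or $p_0=d/(\kappa s)$ (construction B).

We choose a small $\iota>0$, then a large even $k$, then a large $q_0$. Let $c_*$ come from Lemma S3 with $\bar p=\rho^{-1/6}$. Put $q=\max\{q(n),q_0\}$ and $a=q^{-\gamma'}$. Let $U$ be the least multiple of $(k+1)^2$ above $a^{-\iota}$, and set

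$$\xi=(U^2a)^{1/s},\qquad l_0=\Big\lfloor\frac{c_*a}{4\xi}\Big\rfloor,\qquad\frac1h=\begin{cases}\lfloor(U^2a)^{-1/t}\rfloor&\text{in A},\\ \lfloor(U^2\xi)^{-1/\kappa}\rfloor&\text{in B}.\end{cases}$$

Because $s<1$, we have $l_0\ge U$ when $\iota$ is small and $q_0$ is large.

Each cube will receive an integer $l_Q\in[l_0,l_0+U]$ and a sequence $\omega_Q(0),\omega_Q(1),\dots$ bounded by $U$, which we interpolate linearly. In A, all $l_Q$ equal $l_0$. In B, all $\omega_Q$ equal a single sequence $\omega$. Under the hypothesis $\pm$, define

$$\theta(x)=\xi\Big(l_0+\sum_Q(l_Q-l_0)\psi_Q(x)\Big),\qquad f_1=-f_2=\pm\theta,$$

$$\phi(e|x)\propto\exp\big(-|e|\pm a\,\omega_x(|e|/\xi)\big).$$

Here $\omega_x=\sum_Q\psi_Q(x)\omega_Q$ in A with $t<\infty$. In B, and in A with $t=\infty$ (where there is one cube), $\omega_x$ is the single sequence.

These instances are admissible for large $q_0$. The log-density differs from $\log\phi_0$ by $O(Ua)$. The difference has $s$-Hölder constant $O(Ua/\xi^s)=O(1/U)$ in $e$. When it depends on $x$, its $t$-Hölder constant is $O(Ua/h^t)=O(1/U)$, including the normalizing factor. The $C^\kappa$ norm of $\theta$ is $O(a)$ in A and $O(a+U\xi h^{-\kappa})=o(1)$ in B.

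For $x$ in the core of $Q$, write $\theta=l_Q\xi$. Then

$$\log\frac{\phi(y-f_1(x)|x)}{\phi(y-f_2(x)|x)}=\pm(|y+\theta|-|y-\theta|)+a\Big(\omega_Q\big(\tfrac{|y-\theta|}\xi\big)-\omega_Q\big(\tfrac{|y+\theta|}\xi\big)\Big).$$

The ripple term is the same under both signs. The whole expression is odd in $y$ and linear between multiples of $\xi$. At $y=j\xi$, $j\ge1$, it equals $az_{Q,j}$, where

$$z_{Q,j}=v_{Q,j}\pm\frac{2\xi\min\{j,l_Q\}}a,\qquad v_{Q,j}=\omega_Q(|j-l_Q|)-\omega_Q(j+l_Q).\tag{S6}$$

Since $l_Q\le2l_0$, we have $|z_{Q,j}-v_{Q,j}|\le c_*$.

**The delays.** Let $\chi_j(y)=(1-\big||y|/\xi-j\big|)_+$. Given numbers $p_{Q,j}\in[1,\bar p]$, define, for $x$ in the core of $Q$ and $i=1,2$,

$$\tilde\phi_i(x,y)=\rho^{-1/3}\phi_0(y)\,\mathbf 1\{|y|\le T\}\prod_{j\ge1:\ \chi_j(y)>0}p_{Q,j}\exp\Big(\frac{(-1)^{i+1}}2\,\mathrm{sign}(y)\,a\chi_j(y)z_{Q,j}\Big).\tag{S7}$$

The product has at most two factors, and $\tilde\phi_1/\tilde\phi_2$ is the likelihood ratio above. Hence $\Gamma(x,y)=\tilde\phi_i(x,y)/\phi(y-f_i(x)|x)$ does not depend on $i$. For $|y|\le T$ it lies within a factor $e^{O(Ua)}$ of $[\rho^{-1/3},\rho^{-2/3}]$, and therefore in $[1,1/\rho]$.

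With independent uniform variables $V_j$ as the seed, put

$$\bar d_j=\min\{m:V_j\le G_j(m)\},\qquad d_j=\min\{m:V_j\le\Gamma(X_j,Y_j)G_j(m)\},$$

where $\min\emptyset=\infty$. Assumptions 3 and 4 hold. Since $\Gamma G_j\le1$,

$$P(d_j\le m,\ Y_j\in dy\mid X_j=x,\ I_j=i)=G_j(m)\,\tilde\phi_i(x,y)\,dy.\tag{S8}$$

The law of the observations thus depends only on the arrays $(p,z)$.

### S3.4 The two priors

We group the indices $(Q,j)$ with $(j-1)\xi<T$ into disjoint *units*, each satisfying (S4) with $\zeta=U^{-1/3}$. Under the prior $\pm$, the units are independent, and each follows the law $P_\pm$ of Lemma S3, with $z$ given by (S6).

*Construction A.* For each cube, split the positive integers into residue classes modulo $2l_0$. Cut each class into blocks of $U$ consecutive members. The units are the blocks that contain an index with $(j-1)\xi<T$. On all other blocks, set $v=0$.

The reference pattern $v^u$ on a unit is a uniform random permutation of a list of length $U$ with empirical law $\nu$. Sampling without replacement gives (S4) with error $O(1/U)$. Since $\nu$ is symmetric, every pattern sums to zero.

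Define $\omega_Q(i)=0$ for $i\le l_0$, and

$$\omega_Q(j+l_0)=-\sum_{m\ge0:\ j-2ml_0\ge1}v_{Q,\,j-2ml_0}\qquad(j\ge1).$$

This solves (S6). Complete blocks cancel in the sum, so $|\omega_Q|\le U$.

*Construction B.* Each cube is one unit. Put $l_Q=l_0+u$, where the reference law of $u$ is uniform on $\{1,\dots,U\}$. We need one sequence $\omega$ for which the patterns (S6) satisfy (S4).

Draw the $\omega(i)$ independently and uniformly from $\{0,1/k,\dots,1\}$. Fix $J$ with $|J|\le k$ and $v\in\mathcal D^J$. The $2|J|$ indices $|j-l_Q|$ and $j+l_Q$ are distinct unless $2l_Q$ is a sum or difference of two members of $J$. This excludes at most $2k^2$ values of $u$. So the fraction of $u$ with $v^u_J=v$ has mean $\nu^{\otimes J}(v)+O(1/U)$.

This fraction depends on at most $2kU$ entries of $\omega$, and each entry changes it by at most $3k/U$. By McDiarmid's inequality, (S4) fails for $(J,v)$ with probability at most $2e^{-cU^{1/3}}$. There are only polynomially many pairs $(J,v)$ in $1/a$, while $U\ge a^{-\iota}$. A suitable $\omega$ therefore exists, and we fix it.

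### S3.5 The priors are indistinguishable

For a unit, let $\Omega$ be the set of $(x,y)$ at which one of its factors appears in (S7). Let $\mu$ be the measure of $\Omega$ under $P_X\otimes\mathrm{Leb}$. Then $\mu\le4Uh^d\xi$ in A, and $\mu\le2Th^d$ in B. In both cases $\mu\le CU^{C'}a^{p_0}$, where $C'$ depends only on $\kappa,s,t,d$. Since $\gamma'p_0>1$, we can choose $\iota$ so that, for large $q_0$,

$$q\mu\le q^{-\iota'}\quad\text{for every unit},\tag{S9}$$

with $\iota'>0$ independent of $k$. The values of $\mu$ sum over the units to at most $4T$.

Fix a strategy. Its transcript consists of $(X_j,I_j,O_j)_{j\le n}$, where $O_j=(d_j,Y_j)$ if $j+d_j\le n$, and $O_j=\emptyset$ otherwise. The transcript law is the sequential product of the covariate laws, the strategy's kernels, and the kernels for $O_j$ given by (S8).

We switch the units from $P_+$ to $P_-$ one at a time. The intermediate arrays need not come from admissible instances. They still define valid kernels, because $|z|\le2$ gives $\int\tilde\phi_i\,dy\le\rho^{-2/3}e^a\le1/\rho$.

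Condition on all units but one. Let $\tilde\phi^0$ be (S7) with $p=1$ and $z=0$ on the remaining unit. Write the kernel of $O_j$ as $\mathsf K_j^0+\Delta_j$, where $\mathsf K_j^0$ corresponds to $\tilde\phi^0$. The difference $\tilde\phi-\tilde\phi^0$ is bounded and supported on $\Omega$. Moreover, $\Delta_j$ is linear in this difference, including its mass at $\emptyset$.

Expand the transcript law according to the set $S$ of rounds that contribute $\Delta_j$. Integrating from the last round to the first shows that the term for $S$ has total variation at most

$$\prod_{j\in S}C\mu\,G_j(n-j).$$

The terms with $|S|=m$ therefore contribute at most $(Cq\mu)^m/m!$. The term $S=\emptyset$ is the same under both priors.

Now let $1\le|S|\le k/2$. Any product $\prod_{j\in S}(\tilde\phi_{i_j}-\tilde\phi^0_{i_j})(x_j,y_j)$ is a bounded linear combination of expressions

$$\prod_{j'\in J}p_{j'}^{\alpha_{j'}}\exp(a\,c_{j'}z_{j'}),\qquad|J|\le k,\quad1\le\alpha_{j'}\le k,\quad|c_{j'}|\le k.$$

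Expand each exponential to degree $k$ and apply Lemma S3. The two prior means of the product differ by at most $C(U^{-k/3}+a^{k+1})\prod_{j\in S}\mathbf 1_\Omega(x_j,y_j)$. By Fubini's theorem, the same factor $C(U^{-k/3}+a^{k+1})$ multiplies the total variation bound for the difference of the two terms for $S$.

Sum over $S$ and over the units, and use (S9). The total variation distance between the two mixed transcript laws is at most

$$Cq\big(U^{-k/3}+a^{k+1}+q^{-\iota'k/2}\big).$$

Choosing $k$ large, and then $q_0$ large, makes this at most $1/2$.

Arm 1 is the unique best arm under $+$ and is suboptimal under $-$. In both cases the gap is at least $2l_0\xi\ge c_*a/4$. The two average regrets thus sum to at least $c_*an/8$. Since $a\ge q_0^{-\gamma'}(1+q(n))^{-\gamma'}$, the theorem follows. ∎

## S4 Appendix: concentration inequalities

**(A1)** Let $\xi_1,\dots,\xi_n$ be adapted, with values in $[0,B]$, and let $\beta>0$. Each of the inequalities

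$$\sum_j\xi_j\le2\sum_jE_{j-1}\xi_j+2B\beta,\qquad\sum_jE_{j-1}\xi_j\le2\sum_j\xi_j+2B\beta$$

fails with probability at most $e^{-\beta}$. This follows from $e^{\pm y}\le1+(e^{\pm1}-1)y$ on $[0,1]$ and Markov's inequality for the resulting supermartingales.

**(A2)** (Bercu & Touati, 2008, Theorem 2.1.) For square integrable martingale differences $\xi_1,\dots,\xi_n$ and $x,y>0$,

$$P\Big(\Big|\sum_j\xi_j\Big|\ge x,\ \ \sum_j(\xi_j^2+E_{j-1}\xi_j^2)\le y\Big)\le2e^{-x^2/(2y)}.$$
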